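\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{prob}{Problem}
\newtheorem{assumption}{\it Assumption}
\newtheorem{rem}{\bf Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Byzantine-Robust Federated Learning on Heterogeneous Data: The Best Accuracy Short of Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how accurate federated learning (FL) can be under Byzantine attacks when the data are arbitrarily heterogeneous and the communication is less than exponential. There are $M$ users, at most $B$ of them are attackers, $B/M$ is bounded away from one half, and the local losses are strongly convex with condition number $\kappa$. The unavoidable error of an instance is of the order of $\epsilon$, the largest displacement of the optimum caused by leaving out $B$ honest users. Exhaustive search over subsets of users is known to attain $2\epsilon$. We give a deterministic aggregation method that attains $O(\kappa\epsilon)$ at the accelerated linear rate, with one gradient per user per round and without knowing $\epsilon$. For a fixed fraction of attackers, it can be run with polynomially many semidefinite programs. We then prove that the factor $\kappa$ is optimal. Every method with a factor $o(\kappa)$ must upload $\exp(\Omega(B\log(M/B)))/M$ bits, whatever local computation it uses. This matches the exponent of exhaustive search up to a constant.
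\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL), users keep their data and train a common model by exchanging messages with an aggregation center. Some users may be Byzantine attackers, who collude and upload whatever they like \cite{lamport}. The basic question is how close the center can then get to the optimum of the honest users, and how much communication this takes.

Several answers are available. Zuo \emph{et al.} \cite{zuo} combine local updates with the geometric median and obtain zero optimality gap at a linear rate when the attackers are a minority. Their assumptions, however, give every user the same expected gradient. For users with different data, suppose that at most $B$ of the $M$ users attack. Gupta and Vaidya \cite{gupta} show that the exact optimum can be found if and only if it does not move when $B$ honest users are left out. Liu, Gupta and Vaidya \cite{liu} make this quantitative. If the optimum moves by at most $\epsilon$, then an error of $2\epsilon$ is achievable, and an error of the order of the largest such move is unavoidable. Their optimal method collects the complete loss functions and searches over all large subsets of users. Their efficient method, based on eliminating long gradients, guarantees an error of order $\kappa B\epsilon$, where $\kappa$ is the condition number, and only when $B/M=O(1/\kappa)$. A second line of work bounds the variance of the local gradients at every model, and obtains tight worst-case errors and accelerated rates in terms of that bound \cite{bucketing,allouah,shi,gaucher,ruan}. Related methods in robust statistics replace the variance by the top eigenvalue of the covariance \cite{csv,sever,jlst}.

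These works leave open how closely an efficient method can approach the unavoidable error of the instance at hand. Bounds in terms of the variance can be far from it. For the losses $\frac12\|\bm w-\bm e_m\|^2$, with $\bm e_m$ the $m$th unit vector, they are of order $\sqrt{B/M}$, whereas $\epsilon$ is of order $\sqrt B/M$. Aggregating gradients at a common model meets a further obstacle. At distance $r$ from the optimum, $B$ plausible gradients can shift the average by $BLr/M$, while the true gradient may have length $\mu r$. Here $L$ and $\mu$ are the smoothness and strong convexity constants. This is the source of the restriction $B/M=O(1/\kappa)$.

We settle the question for smooth and strongly convex local losses, with no assumption on heterogeneity. For $B/M$ bounded away from one half, the results are the following.
\begin{itemize}
\item Firstly, we give a deterministic method that reaches error $O(\kappa\epsilon)$, halving its error bound every $O(\sqrt\kappa)$ rounds until then. The factor does not grow with $M$, $B$ or the dimension, and the tolerated fraction of attackers does not shrink with $\kappa$. When $\epsilon=0$, the optimality gap tends to zero.
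\item Secondly, we give a version based on semidefinite programs with the same guarantee for every fixed fraction of attackers. It also attains the optimal dimension-free error when the gradient covariance is bounded at the optimum only.
\item Finally, we prove that every method with error $o(\kappa)\,\epsilon$ needs $\exp(\Omega(B\log(M/B)))/M$ bits. The bound is unconditional and allows randomization and unlimited local computation.
\end{itemize}

Our method builds on several known ideas. Individual models tied together by a norm appear in \cite{csv,rsa}, and \cite{csv} combines them with outlier removal, under a spectral bound at every model. The control of subset sums is the resilience criterion of \cite{scv}, and gradient corrections are used in \cite{scaffold}. The new step is to charge each user for its correction and to pay for the charges of the honest users out of their own convergence potentials. For the lower bound we reduce from set disjointness, a standard tool in communication lower bounds for optimization \cite{vww}, through a new family of losses.

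\section{System Model}\label{sec:model}

The system consists of one aggregation center and the users $\cM=\{1,\dots,M\}$. An unknown set $\cB$ of at most $B$ users is Byzantine, where $1\le B<M/2$. The honest users are $\cH=\cM\setminus\cB$. Write $\beta=B/M$ and $\gamma=1-2\beta$.

Honest user $m$ has a differentiable local loss $F_m:\mathbb R^p\to\mathbb R$. For nonempty $\cS\subseteq\cH$, let $F_\cS=\frac1{|\cS|}\sum_{m\in\cS}F_m$, and let $\bm w_\cS$ be its minimizer. With $F=F_\cH$ and $\bm w^*=\bm w_\cH$, the task is the following.

\begin{prob}\label{p:main}
\[
\min_{\bm w\in\mathbb R^p}F(\bm w).
\]
\end{prob}

We make two assumptions and write $\kappa=L/\mu$.

\begin{assumption}[Smoothness]\label{ass:smooth}
For every $m\in\cH$, the gradient $\nabla F_m$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{ass:convex}
For every $m\in\cH$, the function $F_m(\bm w)-\frac\mu2\|\bm w\|^2$ is convex, where $\mu>0$.
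\end{assumption}

Nothing is assumed about how the losses of different users are related. The benchmark for an instance is the redundancy parameter of \cite{liu}, taken over the honest users:
\begin{equation}\label{e:eps}
\epsilon\triangleq\max\{\|\bm w_\cS-\bm w^*\|:\ \cS\subseteq\cH,\ |\cS|\ge M-2B\}.
\end{equation}
To see its role, let $B$ attackers pretend to hold losses minimized at $\bm w_\cS$, where $\cS$ attains the maximum. The center cannot tell whether the honest set is $\cH$ or $\cS\cup\cB$, so its output is at distance at least $\epsilon/2$ from the optimum in one of the two cases.

In each round, the center sends a message to each user and receives a reply. Attackers know all the data and may reply arbitrarily. A missing reply is read as zero. The center knows $B$, $\mu$, $L$, an initial model $\bm w^1$ and a radius $R_1>0$ with $\|\bm w^1-\bm w^*\|\le R_1$.

We say that a method has \emph{ratio} $C$ if, when it is also given a positive number $\epsilon_0\ge\epsilon$, it returns a model within $C\epsilon_0$ of $\bm w^*$ with probability at least $2/3$ under every attack. Revealing $\epsilon_0$ only strengthens our lower bound. Our method needs it only to decide when to stop.

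\section{Proposed Aggregation Method and Convergence Analysis}

\subsection{Proposed Aggregation Method}\label{subsec:method}

Let $\bm g_m^*=\nabla F_m(\bm w^*)$ for $m\in\cH$ and $\bm g_m^*=\bm 0$ for $m\in\cB$, and write $\bm g^*=(\bm g_1^*,\dots,\bm g_M^*)$. If honest user $m$ subtracted $\bm g_m^*$ from its gradients, its own descent would lead to $\bm w^*$. The center does not know $\bm g^*$. It therefore keeps one model per user and chooses corrections $\bm a=(\bm a_1,\dots,\bm a_M)$ of limited norm that pull these models together.

We call a norm $\|\cdot\|_\diamond$ on $(\mathbb R^p)^M$ \emph{admissible} if it has two properties:
\begin{itemize}
\item[(N1)] setting some of the blocks $\bm a_m$ to zero does not increase $\|\bm a\|_\diamond$;
\item[(N2)] $\|\sum_{m\in\cA}\bm a_m\|\le\|\bm a\|_\diamond$ whenever $|\cA|\le B$.
\end{itemize}
Fix an admissible norm and set
\[
K=\lceil60\sqrt{\kappa/\gamma}\,\rceil,\qquad
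\alpha_k=\frac k{2L},\qquad
A_k=\sum_{i=1}^k\alpha_i=\frac{k(k+1)}{4L},\qquad
R_t=2^{1-t}R_1 .
\]
These choices give
\begin{equation}\label{e:AK}
L\alpha_k^2\le A_k,\qquad \frac{900}{\gamma\mu}\le A_K\le\frac{1000}{\gamma\mu}.
\end{equation}

The $t$th iteration consists of $K$ rounds and uses the parameters
\begin{equation}\label{e:param}
R=R_t,\qquad \Lambda=\frac{MR}{4A_K},\qquad \tau=\frac{8MR^2}{\gamma B}.
\end{equation}
At its start, the set of \emph{active} users is $\cU=\cM$. For each user the center sets $\bm w_m^0=\bm u_m^0=\bm w^t$ and opens an account $c_m=0$. Steps 1 and 2 are performed for $k=1,\dots,K$, as long as $\cU$ is nonempty, and Step 3 ends the iteration.

\begin{itemize}
\item \textbf{Step 1 (Local Update).} The center sends each active user the model
\[
\bm v_m=(A_{k-1}\bm w_m^{k-1}+\alpha_k\bm u_m^{k-1})/A_k
\]
and receives a vector $\bm g_m$. An honest user uploads $\bm g_m=\nabla F_m(\bm v_m)$. Set $\bm z_m=\bm u_m^{k-1}-\alpha_k\bm g_m$.

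\item \textbf{Step 2 (Correction and Charging).} Without further communication, the center performs one or more \emph{passes}, whose durations add up to $\alpha_k$. In each pass it finds a saddle point $(\bm a,\bm o)$ of
\begin{equation}\label{e:saddle}
\min_{\substack{\|\bm a\|_\diamond\le\Lambda\\ \bm a_m=\bm 0\ \text{for}\ m\notin\cU}}\ \ \max_{\|\bm o-\bm w^t\|\le R}\ \ \sum_{m\in\cU}\Big(\langle\bm a_m,\bm z_m-\bm o\rangle+\frac{\alpha_k}2\|\bm a_m\|^2\Big).
\end{equation}
One exists because the objective is convex in $\bm a$ and affine in $\bm o$, and both sets are convex and compact. The \emph{proposal} and the \emph{score} of an active user are
\[
\hat{\bm u}_m=\bm z_m+\alpha_k\bm a_m,\qquad s_m=\langle\bm a_m,\bm o-\hat{\bm u}_m\rangle .
\]
The duration $\theta$ of the pass is the largest number that does not exceed the unused part of $\alpha_k$ and keeps $c_m+\theta s_m\le\tau$ for all $m\in\cU$. Each active account grows by $\theta s_m$. A user whose account reaches $\tau$ is \emph{suspended}: it leaves $\cU$ for the rest of the iteration. After the last pass of the round, the center sets, for each user that is still active,
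\[
\bm u_m^k=\frac1{\alpha_k}\sum_{\text{passes of round }k}\theta\,\hat{\bm u}_m,\qquad
\bm w_m^k=\frac{A_{k-1}\bm w_m^{k-1}+\alpha_k\bm u_m^k}{A_k}.
\]

\item \textbf{Step 3 (Selection).} The center looks for an active user $m$ such that more than $M/2$ active users $m'$ satisfy $\|\bm w_{m'}^K-\bm w_m^K\|\le R/3$. It takes $\bm w^{t+1}$ to be the projection of $\bm w_m^K$ onto the ball of radius $R$ around $\bm w^t$. If there is no such user, it sets $\bm w^{t+1}=\bm w^t$.
\end{itemize}

Every pass ends a round or suspends a user, so an iteration has at most $K+M$ passes. The three sequences $\bm v_m$, $\bm u_m$, $\bm w_m$ follow the accelerated gradient scheme in \cite{tseng}, and Step 3 is the majority rule of Nemirovski and Yudin (see \cite{hsu}).

\subsection{Convergence Analysis}\label{subsec:conv}

We first treat an arbitrary admissible norm. Heterogeneity enters the result only through the gradients at the optimum.

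\begin{theorem}\label{theo:general}
Under Assumptions \ref{ass:smooth} and \ref{ass:convex}, for every admissible norm, every attack and every $t\ge1$,
\begin{equation}\label{e:main}
\|\bm w^{t+1}-\bm w^*\|\le\max\Big\{2^{-t}R_1,\ \frac{10^5}{\gamma^2}\cdot\frac{\|\bm g^*\|_\diamond}{\mu M}\Big\}.
\end{equation}
The optimality gap $F(\bm w^{t+1})-F(\bm w^*)$ is at most $L/2$ times the square of the right-hand side.
\end{theorem}

\begin{IEEEproof}
We use three lemmas, on one pass, one user and one iteration. In all three, we put $\eta=\gamma/8$ and consider an iteration in which
\begin{equation}\label{e:valid}
\|\bm w^t-\bm w^*\|\le R\qquad\text{and}\qquad\|\bm g^*\|_\diamond\le\eta\Lambda .
\end{equation}
Let $D$ be the number of honest users suspended during this iteration.

\begin{lemma}\label{lem:pass}
In every pass, all scores are nonnegative, and
\begin{equation}\label{e:pass}
\sum_{m\in\cH\cap\cU}\langle\bm a_m-\bm g_m^*,\hat{\bm u}_m-\bm w^*\rangle
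\le-(1-\eta)\sum_{m\in\cH\cap\cU}s_m+\eta\sum_{m\in\cB\cap\cU}s_m+2R\Lambda\Big(1+\eta+\frac{\eta D}B\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The gradient of the objective in (\ref{e:saddle}) with respect to $\bm a_m$ is $\hat{\bm u}_m-\bm o$. By the optimality of $\bm a$, every feasible $\bm a'$ therefore satisfies
\begin{equation}\label{e:opt}
\sum_{m\in\cU}\langle\bm a'_m,\bm o-\hat{\bm u}_m\rangle\le\sum_{m\in\cU}s_m .
\end{equation}
By (N1), we may take for $\bm a'$ the vector $\bm a$ with its $m$th block set to zero. This gives $s_m\ge0$. By (N1) and (\ref{e:valid}), we may also take the restriction of $\bm g^*/\eta$ to $\cU$. This gives
\begin{equation}\label{e:part1}
\sum_{m\in\cH\cap\cU}\langle\bm a_m-\bm g_m^*,\hat{\bm u}_m-\bm o\rangle\le-\sum_{m\in\cH\cap\cU}s_m+\eta\sum_{m\in\cU}s_m .
\end{equation}

Both $\bm o$ and $\bm w^*$ lie in the ball in (\ref{e:saddle}). Hence $\|\bm o-\bm w^*\|\le2R$, and the optimality of $\bm o$ gives $\langle\sum_{m\in\cU}\bm a_m,\bm o-\bm w^*\rangle\le0$. By (N2), $\|\sum_{m\in\cB\cap\cU}\bm a_m\|\le\Lambda$. It follows that
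\begin{equation}\label{e:part2}
\Big\langle\sum_{m\in\cH\cap\cU}\bm a_m,\bm o-\bm w^*\Big\rangle\le2R\Lambda .
\end{equation}

Finally, $\sum_{m\in\cH}\bm g_m^*=\bm 0$, and $\cH\setminus\cU$ splits into at most $1+D/B$ sets of size at most $B$. So (N2) and (\ref{e:valid}) give
\begin{equation}\label{e:part3}
-\Big\langle\sum_{m\in\cH\cap\cU}\bm g_m^*,\bm o-\bm w^*\Big\rangle
=\Big\langle\sum_{m\in\cH\setminus\cU}\bm g_m^*,\bm o-\bm w^*\Big\rangle\le2R\eta\Lambda\Big(1+\frac DB\Big).
\end{equation}
Adding (\ref{e:part1}), (\ref{e:part2}) and (\ref{e:part3}) proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:user}
For $m\in\cH$, let
\[
I_m=\sum\theta\,\langle\bm a_m-\bm g_m^*,\hat{\bm u}_m-\bm w^*\rangle,
\]
where the sum is over all passes of the iteration in which $m$ takes part. Then $R^2/2+I_m\ge0$. If $m$ is never suspended, then
\[
R^2/2+I_m\ge\frac{\mu A_K}2\|\bm w_m^K-\bm w^*\|^2 .
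\]
\end{lemma}

\begin{IEEEproof}
Let $E(\bm w)=F_m(\bm w)-F_m(\bm w^*)-\langle\bm g_m^*,\bm w-\bm w^*\rangle$. This function is convex and $L$-smooth, with $E(\bm w^*)=0$ and $E(\bm w)\ge\frac\mu2\|\bm w-\bm w^*\|^2$. Define the potential
\[
\phi_k=A_kE(\bm w_m^k)+\tfrac12\|\bm u_m^k-\bm w^*\|^2 ,
\]
so that $\phi_0\le R^2/2$.

Consider a pass of round $k$. Write $\bm u=\bm u_m^{k-1}$, $\hat{\bm u}=\hat{\bm u}_m$, $\bm v=\bm v_m$ and $\hat{\bm w}=(A_{k-1}\bm w_m^{k-1}+\alpha_k\hat{\bm u})/A_k$. Then $\hat{\bm w}-\bm v=\frac{\alpha_k}{A_k}(\hat{\bm u}-\bm u)$. Let $\ell(\bm w)=E(\bm v)+\langle\nabla E(\bm v),\bm w-\bm v\rangle$, which is at most $E(\bm w)$ by convexity. Using smoothness, (\ref{e:AK}) and $\ell(\bm w^*)\le0$, we get
\begin{align*}
A_kE(\hat{\bm w})&\le A_k\ell(\hat{\bm w})+\tfrac12\|\hat{\bm u}-\bm u\|^2\\
&=A_{k-1}\ell(\bm w_m^{k-1})+\alpha_k\ell(\hat{\bm u})+\tfrac12\|\hat{\bm u}-\bm u\|^2\\
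&\le A_{k-1}E(\bm w_m^{k-1})+\alpha_k\langle\nabla E(\bm v),\hat{\bm u}-\bm w^*\rangle+\tfrac12\|\hat{\bm u}-\bm u\|^2 .
\end{align*}
The definition of the proposal gives $\alpha_k\nabla E(\bm v)=\bm u-\hat{\bm u}+\alpha_k(\bm a_m-\bm g_m^*)$. Moreover,
\[
\langle\bm u-\hat{\bm u},\hat{\bm u}-\bm w^*\rangle+\tfrac12\|\hat{\bm u}-\bm u\|^2=\tfrac12\|\bm u-\bm w^*\|^2-\tfrac12\|\hat{\bm u}-\bm w^*\|^2 .
\]
Substituting both identities, we obtain
\begin{equation}\label{e:potential}
0\le A_kE(\hat{\bm w})+\tfrac12\|\hat{\bm u}-\bm w^*\|^2\le\phi_{k-1}+\alpha_k\langle\bm a_m-\bm g_m^*,\hat{\bm u}-\bm w^*\rangle .
\end{equation}

Let $I_m^k$ be the contribution of round $k$ to $I_m$. Suppose that $m$ is still active after round $k$. The middle expression in (\ref{e:potential}) is convex in $\hat{\bm u}$, so averaging over the passes with weights $\theta/\alpha_k$ gives $\phi_k\le\phi_{k-1}+I_m^k$. For a user that is never suspended, this yields $\phi_K\le R^2/2+I_m$, and both claims follow.

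Suppose instead that $m$ is suspended in round $k$. Its passes in that round have total duration at most $\alpha_k$, so (\ref{e:potential}) gives $I_m^k\ge-\phi_{k-1}$. The earlier rounds give $\phi_{k-1}\le R^2/2+\sum_{i<k}I_m^i$. Hence $R^2/2+I_m\ge0$.
\end{IEEEproof}

\begin{lemma}\label{lem:halve}
Under (\ref{e:valid}), $\|\bm w^{t+1}-\bm w^*\|\le R/2$.
\end{lemma}

\begin{IEEEproof}
Multiply (\ref{e:pass}) by $\theta$ and sum over all passes. The left-hand side becomes $\sum_{m\in\cH}I_m$. The durations add up to at most $A_K$. The honest accounts add up to at least $D\tau$, and the Byzantine accounts to at most $B\tau$. Let $\cH'$ be the set of honest users that are never suspended. Lemma \ref{lem:user} gives
\[
\frac{\mu A_K}2\sum_{m\in\cH'}\|\bm w_m^K-\bm w^*\|^2+(1-\eta)D\tau\le\frac{MR^2}2+\eta B\tau+2R\Lambda A_K\Big(1+\eta+\frac{\eta D}B\Big).
\]
By (\ref{e:param}), we have $\eta B\tau=MR^2$, $2R\Lambda A_K=MR^2/2$ and $\eta MR^2/(2B)\le\tau/8$. Since $\eta\le1/8$,
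\begin{equation}\label{e:budget}
\frac{\mu A_K}2\sum_{m\in\cH'}\|\bm w_m^K-\bm w^*\|^2+\frac34D\tau\le3MR^2 .
\end{equation}

It follows that $D\le\gamma B/2<\gamma M/4$. By (\ref{e:budget}) and (\ref{e:AK}), at most $216M/(\mu A_K)<\gamma M/4$ users of $\cH'$ end farther than $R/6$ from $\bm w^*$. Call the other users of $\cH'$ \emph{accurate}. There are more than $M-B-\gamma M/2=M/2$ of them.

Every accurate user passes the test of Step 3, so some user is selected. Two sets of more than $M/2$ users intersect, so the selected model is within $R/3$ of an accurate one, and hence within $R/2$ of $\bm w^*$. Projection onto a ball that contains $\bm w^*$ does not increase this distance.
\end{IEEEproof}

Now set $R_*=32000\,\|\bm g^*\|_\diamond/(\gamma^2\mu M)$. By (\ref{e:AK}) and (\ref{e:param}), the second condition in (\ref{e:valid}) holds whenever $R_t\ge R_*$. Let $t_0$ be the first index with $R_{t_0}<R_*$, or $t_0=\infty$ if there is none. Lemma \ref{lem:halve} and induction give $\|\bm w^t-\bm w^*\|\le R_t$ for all $t\le t_0$.

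In every iteration, whether or not (\ref{e:valid}) holds, Step 3 ensures $\|\bm w^{t+1}-\bm w^t\|\le R_t$. For $t>t_0$, therefore,
\[
\|\bm w^t-\bm w^*\|\le R_{t_0}+\sum_{i\ge t_0}R_i=3R_{t_0}<3R_* .
\]
This proves (\ref{e:main}). The bound on the optimality gap follows from Assumption \ref{ass:smooth}.
\end{IEEEproof}

\begin{rem}\label{r:general}
\textbf{1)} The method never has to identify an attacker. By (\ref{e:pass}), attackers disturb the honest users only through a bounded pull on the point $\bm o$ and through their own scores, which the accounts cap.
\textbf{2)} The smoothness constant $L$ affects the number of rounds. It affects neither the error floor in (\ref{e:main}) nor the number of attackers tolerated.
\end{rem}

We now choose the norm. Define
\begin{align*}
\|\bm a\|_{\rm res}&=\max_{|\cA|\le B}\Big\|\sum_{m\in\cA}\bm a_m\Big\|,\\
\|\bm a\|_{\rm sdp}^2&=\max\Big\{\sum_{m,m'}X_{mm'}\langle\bm a_m,\bm a_{m'}\rangle:\ \bm X\succeq0,\ X_{mm}\le1\ \text{for all }m,\ {\rm tr}\,\bm X\le B\Big\}.
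\end{align*}
Let $\sigma^2$ be the largest eigenvalue of $\frac1{|\cH|}\sum_{m\in\cH}\bm g_m^*(\bm g_m^*)^T$, the covariance of the honest gradients at the optimum.

\begin{theorem}\label{theo:ratio}
Both norms are admissible. Under Assumptions \ref{ass:smooth} and \ref{ass:convex}, the method with $\|\cdot\|_{\rm res}$ satisfies
\begin{equation}\label{e:res}
\|\bm w^{t+1}-\bm w^*\|\le\max\Big\{2^{-t}R_1,\ \frac{10^5}{\gamma^2}\,\kappa\epsilon\Big\}.
\end{equation}
With $\|\cdot\|_{\rm sdp}$, each pass solves one semidefinite program of size polynomial in $M$ and $p$, and
\begin{equation}\label{e:sdp}
\|\bm w^{t+1}-\bm w^*\|\le\max\Big\{2^{-t}R_1,\ \frac{10^5}{\gamma^2}\min\Big\{\sqrt{\frac{2\pi}\beta}\,\kappa\epsilon,\ \frac{\sqrt\beta\,\sigma}\mu\Big\}\Big\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Admissibility of $\|\cdot\|_{\rm res}$ is immediate. The function $\|\cdot\|_{\rm sdp}$ is a maximum of seminorms. It satisfies (N1), because setting some rows of a feasible $\bm X$ and the matching columns to zero keeps it feasible. It satisfies (N2), and is thus a norm, because $\bm X=\bm 1_\cA\bm 1_\cA^T$ is feasible for $|\cA|\le B$. Here $\bm 1_\cA$ is the indicator vector of $\cA$.

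For $|\cA|\le B$, the set $\cS=\cH\setminus\cA$ has at least $M-2B$ users, and
\[
\Big\|\sum_{m\in\cA}\bm g_m^*\Big\|=|\cS|\,\|\nabla F_\cS(\bm w^*)\|\le ML\|\bm w^*-\bm w_\cS\|\le ML\epsilon .
\]
Thus $\|\bm g^*\|_{\rm res}\le ML\epsilon$, and Theorem \ref{theo:general} gives (\ref{e:res}).

Next, fix a feasible $\bm X$. Draw a centered Gaussian vector $\bm\zeta$ with covariance $\bm X$, and set $\omega_m=\sqrt{X_{mm}}\,{\rm sign}(\zeta_m)$. Nesterov's rounding inequality \cite{nesterov} states that $\mathbb E\{\bm\omega\bm\omega^T\}\succeq\frac2\pi\bm X$. We have $|\omega_m|\le1$ and $\sum_m|\omega_m|\le\sqrt{MB}$. The positive and negative parts of $\sqrt\beta\,\bm\omega$ therefore have entries in $[0,1]$ and sums at most $B$. Each is a convex combination of vectors $\bm 1_\cA$ with $|\cA|\le B$. Hence
\[
\sum_{m,m'}X_{mm'}\langle\bm g_m^*,\bm g_{m'}^*\rangle\le\frac\pi2\,\mathbb E\Big\{\Big\|\sum_m\omega_m\bm g_m^*\Big\|^2\Big\}\le\frac{2\pi}\beta\|\bm g^*\|_{\rm res}^2\le\frac{2\pi}\beta(ML\epsilon)^2 .
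\]
The Gram matrix of the vectors $\bm g_m^*$ has largest eigenvalue $|\cH|\sigma^2$, so the left-hand side is also at most $BM\sigma^2$. Theorem \ref{theo:general} now gives (\ref{e:sdp}).

Finally, let $\bm G$ be the $p\times M$ matrix with columns $\bm a_m$. By semidefinite duality and a Schur complement, $\|\bm a\|_{\rm sdp}\le\Lambda$ holds exactly when there are $\rho_0,\dots,\rho_M\ge0$ with
\[
B\rho_0+\sum_{m=1}^M\rho_m\le\Lambda^2,\qquad
\begin{pmatrix}{\rm diag}(\rho_0+\rho_m)&\bm G^T\\ \bm G&\bm I\end{pmatrix}\succeq0 .
\]
Maximizing over $\bm o$ in (\ref{e:saddle}) leaves a convex quadratic in $\bm a$ plus $R\|\sum_m\bm a_m\|$. This is a semidefinite program, and $\bm o$ is obtained from the dual variable of the last term.
\end{IEEEproof}

\begin{rem}\label{r:ratio}
Let $\beta$ be bounded away from $1/2$.
\textbf{1)} By (\ref{e:res}), ratio $O(\kappa)$ is reached in $O(\sqrt\kappa\log(2+R_1/\epsilon_0))$ rounds. This is the order that accelerated gradient descent needs without attackers. If $\epsilon=0$, as in the setting of \cite{zuo}, the optimality gap tends to zero linearly.
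\textbf{2)} The order $\sqrt\beta\,\sigma/\mu$ in (\ref{e:sdp}) cannot be improved even in one dimension \cite{bucketing,allouah}. We need the covariance bound at $\bm w^*$ only, and we place no condition on $\beta\kappa$.
\textbf{3)} The norm $\|\cdot\|_{\rm res}$ involves exponentially many constraints. For fixed $\beta$, the semidefinite version avoids them and loses only a constant. For $\beta\to0$ it loses a factor $O(\beta^{-1/2})$. Hopkins and Li \cite{hopkins} give complexity-theoretic evidence that some loss is necessary in that regime, already for mean estimation. Throughout, the convex subproblems are taken to be solved exactly.
\end{rem}

\section{Converse Results}\label{sec:converse}

In this section, we show that the factor $\kappa$ in (\ref{e:res}) cannot be removed. The center and the users may share randomness and compute without limit. Messages from the center are free, and only uploads are counted.

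\begin{theorem}\label{theo:lower}
Suppose that $M-2B\ge2$, $p\ge M$ and $\kappa\ge30/\gamma$, and let $c=2^{-16}\gamma^3$. Consider any method that has ratio $\gamma\kappa/30$ under Assumptions \ref{ass:smooth} and \ref{ass:convex}. In the worst case, its users upload
\[
\Omega\big((eM/B)^{cB}/M\big)
\]
bits. If its users instead answer queries for exact loss values and gradients, it needs $\Omega((eM/B)^{cB}/M^3)$ queries. Both bounds hold for $R_1=1$ and $\epsilon_0=6/(\gamma\kappa)$, and for attackers who follow the protocol with $L$-smooth and $\mu$-strongly convex losses.
\end{theorem}

\begin{IEEEproof}
We give each user a private list of directions along which its loss is weakly curved. A direction shared by all lists moves the optimum by a constant, while leaving out users moves it by only $O(1/(\gamma\kappa))$. An accurate method must therefore find the shared direction. The proof uses three lemmas, of which the first is known.

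\begin{lemma}[\cite{gronemeier,jayram}]\label{lem:disj}
Let $M$ players hold sets $\cJ_1,\dots,\cJ_M\subseteq\{1,\dots,N\}$. Either the sets are pairwise disjoint, or they all contain one index $j^*$ and are otherwise pairwise disjoint. Any protocol with shared randomness and a common blackboard that tells the two cases apart with probability at least $2/3$ writes $\Omega(N/M)$ bits.
\end{lemma}

We regard $\mathbb R^M$ as a subspace of $\mathbb R^p$. Put
\[
h^2=\frac1{M-B}-\frac1M,\qquad
\bm d_m=\frac1h\Big(\bm e_m-\frac1M\bm 1_\cM\Big),\qquad
\bm d_\cS=\frac1{|\cS|}\sum_{m\in\cS}\bm d_m .
\]
For nonempty $\cS,\cT\subseteq\cM$, direct calculation gives
\begin{equation}\label{e:inner}
\langle\bm d_\cS,\bm d_\cT\rangle=\frac1{h^2}\Big(\frac{|\cS\cap\cT|}{|\cS||\cT|}-\frac1M\Big).
\end{equation}

\begin{lemma}\label{lem:code}
Let $\delta=\gamma/32$. There are $N\ge(eM/B)^{cB}$ sets $\cB_1,\dots,\cB_N\subseteq\cM$ of size $B$ such that the vectors $\bm q_j=\bm d_{\cM\setminus\cB_j}$ have unit length and satisfy $\langle\bm q_i,\bm q_j\rangle\le\delta$ for $i\ne j$.
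\end{lemma}

\begin{IEEEproof}
By (\ref{e:inner}),
\[
\langle\bm q_i,\bm q_j\rangle=\frac{|\cB_i\cap\cB_j|/B-\beta}{1-\beta}.
\]
So the vectors have unit length, and it suffices to make all intersections at most $\beta'B$, where $\beta'=\beta+\delta(1-\beta)$.

Let $\Delta=\beta'\ln\frac{\beta'}\beta+(1-\beta')\ln\frac{1-\beta'}{1-\beta}$. By Hoeffding's bound for sampling without replacement \cite{hoeffding}, a uniformly random set of size $B$ meets a given one in more than $\beta'B$ elements with probability at most $e^{-B\Delta}$. A greedy choice therefore yields at least $e^{B\Delta}$ sets.

If $\beta\le\delta^2/e^3$, then
\[
\Delta\ge\beta'\ln\frac{\beta'}{e\beta}\ge\delta\ln\frac\delta{e\beta}\ge\frac\delta2\ln\frac e\beta .
\]
Otherwise $\ln(e/\beta)\le\ln(e^4/\delta^2)\le1/\delta$, because $\delta\le1/32$, while Pinsker's inequality gives $\Delta\ge\delta^2/2$. In both cases $\Delta\ge\frac{\delta^3}2\ln\frac e\beta=c\ln\frac{eM}B$.
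\end{IEEEproof}

Given sets as in Lemma \ref{lem:disj}, assign to user $m$ the loss
\begin{equation}\label{e:loss}
F_m(\bm w)=\frac\mu2\|\bm w-\bm d_m\|^2+\frac{L-\mu}2\ \min_{\bm\lambda\ge0}\Big\{\frac1\kappa\sum_{j\in\cJ_m}\lambda_j+\Big\|\bm w-\sum_{j\in\cJ_m}\lambda_j\bm q_j\Big\|^2\Big\}.
\end{equation}
The minimum is the value of a nonnegative lasso problem with dictionary $\{\bm q_j:j\in\cJ_m\}$. It is a Moreau envelope of a closed convex function, so it is convex with $2$-Lipschitz gradient. Thus $F_m$ satisfies Assumptions \ref{ass:smooth} and \ref{ass:convex}, and it depends on no private input other than $\cJ_m$.

\begin{lemma}\label{lem:valley}
Suppose that the sets share the index $j^*$. Let $\bm q=\bm q_{j^*}$ and $\cH=\cM\setminus\cB_{j^*}$. For every $\cS\subseteq\cH$ with $|\cS|\ge M-2B$,
\[
\Big\|\bm w_\cS-\frac{\kappa+1}{2\kappa}\,\bm q\Big\|\le\frac3{\gamma\kappa}.
\]
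\end{lemma}

\begin{IEEEproof}
By (\ref{e:inner}), $\bm d_\cS=\bm q+\bm r$, where $\bm r\perp\bm q$ and
\[
\|\bm r\|^2=\frac1{h^2}\Big(\frac1{|\cS|}-\frac1{M-B}\Big)\le\frac1\gamma .
\]

We minimize $F_\cS$ jointly over $\bm w$ and the coefficients $\lambda_{m,j}\ge0$ of all users $m\in\cS$. A bar denotes an average over $\cS$. Write
\[
\bm\xi_m=\sum_{j\in\cJ_m}\lambda_{m,j}\bm q_j,\qquad
x_m=\lambda_{m,j^*},\qquad
\nu_m=\sum_{j\in\cJ_m\setminus\{j^*\}}\lambda_{m,j},\qquad
V=\frac1{|\cS|}\sum_{m\in\cS}\|\bm\xi_m-\bar{\bm\xi}\|^2 .
\]
For fixed coefficients, the best model is
\begin{equation}\label{e:wS}
\bm w=\frac{\bm d_\cS+(\kappa-1)\bar{\bm\xi}}\kappa .
\end{equation}
Up to a positive factor and an additive constant, the remaining objective is
\begin{equation}\label{e:reduced}
\|\bar{\bm\xi}-\bm d_\cS\|^2+\bar x+\bar\nu+\kappa V .
\end{equation}
It is coercive on the nonnegative orthant. Fix a minimizer, and write $\bar{\bm\xi}=y\bm q+\bm b$ with $\bm b\perp\bm q$.

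We first bound $\bm b$. Let $\bm P$ be the projection onto the orthogonal complement of $\bm q$. For distinct $i,j\ne j^*$,
\[
\langle\bm P\bm q_i,\bm P\bm q_j\rangle=\langle\bm q_i,\bm q_j\rangle-\langle\bm q_i,\bm q\rangle\langle\bm q_j,\bm q\rangle\le2\delta ,
\]
because the three inner products on the right lie in $[-1,\delta]$. Different users share no index other than $j^*$, so $\langle\bm P\bm\xi_m,\bm P\bm\xi_{m'}\rangle\le2\delta\nu_m\nu_{m'}$ for $m\ne m'$. Average this over all ordered pairs of distinct users of $\cS$, which exist since $|\cS|\ge2$. The average of the right-hand side is at most $2\delta\bar\nu^2$. The average of the left-hand side equals
\[
\|\bm b\|^2-\frac1{|\cS|(|\cS|-1)}\sum_{m\in\cS}\|\bm P\bm\xi_m-\bm b\|^2\ \ge\ \|\bm b\|^2-V .
\]
Since $\sqrt{2\delta}=\sqrt\gamma/4$, we conclude that
\begin{equation}\label{e:b}
\|\bm b\|\le\frac{\sqrt\gamma}4\,\bar\nu+\sqrt V .
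\end{equation}

Next we use two optimality conditions for (\ref{e:reduced}). Increasing all $x_m$ by the same amount is feasible and leaves $V$ unchanged. Hence $2(y-1)+1\ge0$, that is, $y\ge1/2$. Multiplying all coefficients by a common factor near one is also feasible. The derivative in this factor must vanish:
\[
2\big(y(y-1)+\|\bm b\|^2-\langle\bm r,\bm b\rangle\big)+\bar x+\bar\nu+2\kappa V=0 .
\]
By Lemma \ref{lem:code}, $y\le\bar x+\delta\bar\nu$. Dropping $\|\bm b\|^2$ and using (\ref{e:b}), we get
\[
y\Big(y-\frac12\Big)+\frac{1-\delta}2\,\bar\nu+\kappa V\le\langle\bm r,\bm b\rangle\le\frac{\bar\nu}4+\sqrt{\frac V\gamma}.
\]
As $y\ge1/2$ and $\delta\le1/32$, this implies
\[
0\le\frac12\Big(y-\frac12\Big)+\frac{\bar\nu}5\le\sqrt{\frac V\gamma}-\kappa V\le\frac1{4\gamma\kappa}.
\]
Therefore
\[
0\le y-\frac12\le\frac1{2\gamma\kappa},\qquad
\bar\nu\le\frac5{4\gamma\kappa},\qquad
\sqrt V\le\frac1{\sqrt\gamma\,\kappa},\qquad
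\|\bm b\|\le\frac{21}{16\sqrt\gamma\,\kappa},
\]
where the last bound uses (\ref{e:b}). By (\ref{e:wS}), the distance in the statement is at most
\[
\Big(y-\frac12\Big)+\|\bm b\|+\frac{\|\bm r\|}\kappa\le\Big(\frac12+\frac{21}{16}+1\Big)\frac1{\gamma\kappa}\le\frac3{\gamma\kappa}.
\]
This proves the lemma.
\end{IEEEproof}

Consider a method with ratio $\gamma\kappa/30$ whose users upload at most $Q$ bits. The $M$ players run it on the losses (\ref{e:loss}), with $\bm w^1=\bm 0$, $R_1=1$ and $\epsilon_0=6/(\gamma\kappa)$. They write all uploads on the blackboard. The center has no private input, so every player can simulate it. If the run would exceed $Q$ bits or gives no output, the players answer ``disjoint''. Otherwise they find the index $j$ for which $\frac{\kappa+1}{2\kappa}\bm q_j$ is nearest to the output. Players 1 and 2 announce whether they hold $j$, and the answer is ``intersecting'' exactly when both do. On disjoint sets this answer is always correct.

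Suppose that the sets share $j^*$. The run is then an execution with honest set $\cH=\cM\setminus\cB_{j^*}$, in which the attackers $\cB_{j^*}$ follow the protocol. Lemma \ref{lem:valley} gives $\epsilon\le\epsilon_0$ and $\|\bm w^*\|\le1$, so the guarantee of the method applies. With probability at least $2/3$, the distance from the output to $\frac{\kappa+1}{2\kappa}\bm q_{j^*}$ is at most
\[
\frac{\gamma\kappa}{30}\,\epsilon_0+\frac3{\gamma\kappa}\le\frac15+\frac1{10}=\frac3{10}.
\]
The points $\frac{\kappa+1}{2\kappa}\bm q_j$ are at least $\frac12\sqrt{2-2\delta}>\frac35$ apart, so the players find $j^*$. Lemma \ref{lem:disj} gives $Q+2=\Omega(N/M)$, which is the first bound.

For the second bound, consider a query to user $m$ at a point $\bm w$. By Carath\'eodory's theorem for the cone generated by the vectors $(\bm q_j,1)\in\mathbb R^{M+1}$, the minimum in (\ref{e:loss}) is attained with at most $M+1$ nonzero coefficients. The player writes their indices, which takes $O(M^2)$ bits since $N\le2^M$. Everyone can then solve the restricted problem. It has the same optimal value and the same optimal vector $\sum_j\lambda_j\bm q_j$, which is unique by strict convexity. These determine $F_m(\bm w)$ and $\nabla F_m(\bm w)$ exactly. Each query thus costs $O(M^2)$ bits, and Theorem \ref{theo:lower} follows.
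\end{IEEEproof}

\begin{rem}\label{r:lower}
\textbf{1)} The order of the exponent is tight, by the search of \cite{liu} carried out with gradients. For each of the at most $(eM/B)^{2B}$ sets $\cS$ of at least $M-2B$ users, run gradient descent long enough that its result $\hat{\bm w}_\cS$ is within $\epsilon_0/3$ of $\bm w_\cS$ whenever $\cS\subseteq\cH$. Among the sets $\cT$ of at least $M-B$ users, choose one that minimizes $\max_{\cS\subseteq\cT}\|\hat{\bm w}_\cS-\hat{\bm w}_\cT\|$. The choice $\cT=\cH$ shows that the minimum is at most $5\epsilon_0/3$. Comparing through $\cS=\cT\cap\cH$ gives $\|\hat{\bm w}_\cT-\bm w^*\|\le3\epsilon_0$.
\textbf{2)} Hence, for $\beta$ bounded away from $1/2$, there are two regimes. A ratio above a constant multiple of $\kappa$ costs the same order of communication as accelerated training without attackers. Every ratio between $3$ and a smaller constant multiple of $\kappa$ costs $\exp(\Theta(B\log(M/B)))$ gradients, up to polynomial factors.
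\textbf{3)} The barrier also applies to the optimality gap. Exhaustive search has gap at most $9L\epsilon_0^2/2$. By strong convexity, a method that guarantees gap $\gamma^2\kappa L\epsilon_0^2/1800$ has ratio $\gamma\kappa/30$, and so it is subject to Theorem \ref{theo:lower}.
\end{rem}

\section{Conclusion}\label{sec:conclu}

We have compared the accuracy of Byzantine-robust FL with the unavoidable error of each instance, for smooth and strongly convex local losses of arbitrary heterogeneity. When the fraction of attackers is bounded away from one half, the best ratio attainable with subexponential communication is $\Theta(\kappa)$. A deterministic method reaches it at the accelerated linear rate, and no amount of local computation improves its order. The results are theoretical, and we have not optimized the constants. The sharp dependence on $1-2\beta$ remains open, as does the best ratio for a polynomial-time center when $\beta\to0$.

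\end{document}
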